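# The optimal nodes of a Matérn kernel method follow a power of the target density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact asymptotic form of the least error achievable with $n$ nodes in kernel quadrature and in Gaussian process regression, for Matérn-type kernels of any smoothness in any dimension. The nodes of every asymptotically optimal design are distributed as an explicit power of the target density. The constant in the error formula is universal, and for quadrature with nonnegative weights we compute it in dimensions 8 and 24. As a consequence, we obtain the limiting distribution of the hidden units of globally optimal bias-free ReLU networks with Gaussian inputs.

## 1 Introduction

Many kernel methods begin with a choice of $n$ points. Examples are the nodes of Bayesian quadrature (Briol et al., 2017; Mahsereci and Karvonen, 2026), Nyström landmarks (Williams and Seeger, 2001), and the inducing points of a sparse Gaussian process (Titsias, 2009). The error is a *non-convex* function of these points. For kernels of Sobolev type its optimal order is classical (Ritter, 2000). Recent work attains this order with positive weights (Neumayer et al., 2026), and with random nodes drawn from a power of the target density (Bandoni et al., 2026). The order, however, does not say where the points should go, since very different designs attain it. To our knowledge, sharp answers are known only in one dimension, starting with Sacks and Ylvisaker (1966), and for restricted families of designs, such as the deformed planar lattices of Stein (1995).

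We answer the question in *every dimension* and among *all designs*. We show that the rescaled optimal error converges, find its exact dependence on the target, and identify the only possible limiting distribution of optimal nodes.

Table 1 illustrates the answer for Gaussian data and a Matérn kernel of smoothness $\nu$. The optimal points are more spread out than the data, by an amount that depends on the task. Ignoring this can be expensive. For $\nu=5/2$ and $d\le3$, inducing points placed at the optimal $k$-means centers miss even the optimal order. Details are in §3.

| Task | Limiting law of the optimal points |
|---|---|
| $k$-means (classical) | $N(0,(1+2/d)\Sigma)$ |
| Kernel quadrature | $N(0,(1+\nu/d)\Sigma)$ |
| Inducing points | $N(0,(1+2\nu/d)\Sigma)$ |

*Table 1: Optimal designs for the data distribution $N(0,\Sigma)$ on $\mathbb R^d$.*

The proof treats a weighted design as a measure, so that its error is a quadratic form. We cut this form into small periodic pieces, each of which is a copy of one model problem on the torus.

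## 2 Preliminaries

We introduce three design problems, which will be solved together, and a penalized version of them.

### 2.1 Mathematical Notation

$M$ is either $\mathbb R^d$ or a closed smooth Riemannian manifold of dimension $d\ge1$, with volume $dx$ and Laplacian $\Delta$. We put $\langle x\rangle=1+|x|$ on $\mathbb R^d$ and $\langle x\rangle=1$ on a closed manifold. The torus $\mathbb T=\mathbb R^d/\mathbb Z^d$ is identified with $[0,1)^d$.

Measures are finite and signed unless stated otherwise, and $\pi_*r$ is the image of $r$ under a map $\pi$. We write $\widehat r(\xi)=\int e^{-i\xi\cdot x}dr$ on $\mathbb R^d$ and $\widehat r(j)=\int e^{-2\pi ij\cdot x}dr$ on $\mathbb T$. The letter $B$ denotes constants that may change from line to line.

### 2.2 Problem Settings

**Kernel.** Fix $\nu>0$ and put $s=\nu+d/2$. Let $k$ be the integral kernel of $a(-\Delta)$, where $a:[0,\infty)\to(0,\infty)$ is continuous and
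$$t^sa(t)\to A\in(0,\infty)\qquad(t\to\infty).$$
This includes the Matérn kernels of smoothness $\nu$ and any length scale. The kernel is bounded and continuous, and $\|r\|_k^2:=\iint k\,dr\,dr$ is equivalent to the squared norm of $H^{-s}(M)$.

**Cost Functions.** Given a target measure $\mu$ and a finite set $X\subset M$, let $w$ range over the measures carried by $X$. We consider
$$E(\mu,X)=\min_{w}\|\mu-w\|_k^2,\tag{Q}$$
$$E(\mu,X)=\min_{w\ge0}\|\mu-w\|_k^2,\tag{Q+}$$
$$E(\mu,X)=\int\min_w\|\delta_z-w\|_k^2\,d\mu(z).\tag{V}$$
In (Q+) and (V) we require $\mu\ge0$.

The cost (Q) is the posterior variance of Bayesian quadrature, or equivalently the squared worst-case integration error in the reproducing kernel Hilbert space. The cost (Q+) is that of weighted quantization in maximum mean discrepancy. The cost (V) is the mean posterior variance of a Gaussian process observed on $X$. It equals the trace error of the Nyström approximation. In each case,
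$$E_n(\mu):=\inf_{\#X\le n}E(\mu,X).$$

**Exponents.** Let $\beta=2$ in (Q) and (Q+), and $\beta=1$ in (V), so that $E$ is homogeneous of degree $\beta$ in $\mu$. Put
$$q=\frac2\beta,\qquad \alpha=\beta-1+\frac{2\nu}d,\qquad p=\frac{\beta}{1+\alpha}=\frac d{d+q\nu}.$$
All three costs satisfy
$$E(\mu+\mu',X\cup X')^{1/2}\le E(\mu,X)^{1/2}+E(\mu',X')^{1/2}.\tag{1}$$

**Target.** We write $\mu=f\,dx+\mu_{\rm sing}$ for the Lebesgue decomposition. We assume that
$$[\mu]:=\int\langle x\rangle^\tau d|\mu|<\infty$$
for a fixed $\tau>q\nu$. Hölder's inequality then gives
$$\int|f|^p dx\le B\,[f\,dx]^p<\infty.\tag{2}$$
In (Q+) we also assume that $f$ is continuous almost everywhere. In (Q) and (V) no regularity is needed.

### 2.3 Penalized Designs

We replace the constraint on the number of nodes by a price per node. For $t>0$ and a continuous function $\lambda>0$, let
$$F(t;\mu,\lambda)=\inf_X\Big\{t^\alpha E(\mu,X)+\frac1t\sum_{x\in X}\lambda(x)\Big\}.$$

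**Model Problem.** Call a positive sequence $b=(b_j)_{j\in\mathbb Z^d}$ *admissible* if $|2\pi j|^{2s}b_j\to1$. Let $E_b$ be the cost on $\mathbb T$ for the norm $\|r\|_b^2=\sum_jb_j|\widehat r(j)|^2$, and put
$$G_b(t)=\inf_X\{t^\alpha E_b(dx,X)+\#X/t\}.$$

**Advantages.** With a price, different regions no longer compete for a common budget of nodes. Moreover, differentiation with respect to $\lambda$ recovers the distribution of the nodes.

**Brief History.** Sacks and Ylvisaker (1966) found asymptotically optimal designs for integrals of univariate processes that behave locally like Brownian motion. Su and Cambanis (1993) studied the reconstruction of such processes, and Ritter (2000) surveys the extensions. Stein (1995) optimized over locally lattice designs in the plane and conjectured that the result is optimal among all rules. The corresponding theory for $k$-means is due to Zador and to Bucklew and Wise; see Graf and Luschgy (2000). Buttazzo et al. (2006) proved a result of the same type for the placement of small Dirichlet obstacles. Those energies are local. Ours is in general nonlocal, and the weights may be large and of either sign.

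Several of our tools are borrowed. Averaging over sliding windows comes from the theory of Coulomb systems (Conlon et al., 1988). The random moment-matching construction in Proposition 4.1 follows Bourgain and Lindenstrauss (1988); see also Siegel and Xu (2024). Our bounds on the constant use the rank argument behind the Schur product inequality of Vybíral (2020) and the auxiliary functions of Cohn et al. (2022). Petrache and Serfaty (2020) applied the latter work to Riesz energies of equal charges.

### 2.4 Main Problem

We ask whether $n^\alpha E_n(\mu)$ converges, how its limit depends on $\mu$, and what the limit of $\frac1n\sum_{x\in X_n}\delta_x$ is for optimal designs $X_n$.

## 3 Details on Motivating Examples

This section is illustrative and is not used in the proofs.

### 3.1 Brownian Motion

Between two observations at distance $h$, Brownian motion is a Brownian bridge. The variance of its integral is $h^3/12$, and the integral of its variance is $h^2/6$. For nodes at the quantiles of a density $\rho$, the costs (Q) and (V) are therefore approximately
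$$\frac1{12n^2}\int\frac{f^2}{\rho^2}\qquad\text{and}\qquad\frac1{6n}\int\frac f\rho .$$
The best densities are proportional to $|f|^{2/3}$ and $f^{1/2}$. This classical computation relies on the conditional independence of the gaps. In higher dimensions, finitely many points do not separate the domain.

### 3.2 Gaussian Data

Let $\mu=N(0,\Sigma)$ with $\Sigma$ nonsingular. The density proportional to $f^p$ is that of $N(0,\Sigma/p)$, so Theorem 4.5(ii) gives the last two rows of Table 1.

Theorem 4.5(iii) measures the loss from other choices.

**Nodes Distributed Like the Data.** The lower bound is proportional to $\int f^{1-2\nu/d}$. It is infinite when $2\nu\ge d$, so the optimal order is lost.

**Optimal $k$-Means Centers.** Their limiting density is proportional to $f^{d/(d+2)}$ (Graf and Luschgy, 2000). The lower bound for (V) is proportional to $\int f^{1-2\nu/(d+2)}$, which is infinite when $2\nu\ge d+2$.

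## 4 Theory

Propositions 4.1–4.4 and Theorem 4.5 hold for each of (Q), (Q+) and (V). The proofs are collected in Appendix B.

### 4.1 Coarse Designs

The first estimate lets us dispose of small or singular parts of a target with few nodes. It requires no continuity of the density.

**Proposition 4.1.** *We have $E_n(\mu)\le B[\mu]^\beta n^{-\alpha}$ for all $n\ge1$, with $B$ depending only on $M,k,\tau$. If $\mu$ is singular, then $E_n(\mu)=o(n^{-\alpha})$.*

It also shows that the model problem is insensitive to low frequencies.

**Proposition 4.2.** *If $b,b'$ are admissible, then $G_b$ is bounded on $[1,\infty)$, and $G_b(t)-G_{b'}(t)\to0$ as $t\to\infty$.*

### 4.2 Penalized Designs

Here we normalize $A=1$ and put $\kappa=\alpha/(1+\alpha)$.

**Proposition 4.3.** *The limit $c=\lim_{t\to\infty}G_b(t)$ exists and does not depend on $b$. For every continuous $\lambda>0$,*
$$\liminf_{t\to\infty}F(t;\mu,\lambda)\ge c\int|f|^p\lambda^\kappa dx .$$

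**Proposition 4.4.** *We have $\limsup_{t\to\infty}F(t;\mu,1)\le c\int|f|^pdx$.*

### 4.3 Main Result

**Theorem 4.5.** *For each of the three problems there is a constant $C\in(0,\infty)$, depending only on $d$ and $\nu$, such that the following hold for all $M,k,\mu$ as in §2.2.*

*(i) The optimal cost satisfies*
$$\lim_{n\to\infty}n^\alpha E_n(\mu)=AC\Big(\int|f|^pdx\Big)^{1+\alpha}.$$

*(ii) Suppose that $\int|f|^p>0$, $\#X_n\le n$ and $E(\mu,X_n)/E_n(\mu)\to1$. Then*
$$\frac1n\sum_{x\in X_n}\delta_x\longrightarrow\frac{|f|^p\,dx}{\int|f|^pdx}\qquad\text{weakly}.$$

*(iii) If $\frac1n\sum_{x\in X_n}\delta_x$ converges weakly to a probability measure $\rho\,dx$, then*
$$\liminf_{n\to\infty}n^\alpha E(\mu,X_n)\ge AC\int_{\{f\ne0\}}|f|^\beta\rho^{-\alpha}dx.$$

Write $C_{\rm Q}$ and $C_{\rm Q+}$ for the two quadrature constants. For a lattice $\mathcal L$, put $Z_{\mathcal L}=\sum_{x\in\mathcal L\setminus\{0\}}|x|^{-2s}$.

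**Theorem 4.6.** *(i) For $d\ge2$,*
$$\frac{d}{2\nu\,\Gamma(s+1)}\le(4\pi)^sC_{\rm Q}\le(4\pi)^sC_{\rm Q+}\le\Big(\frac{s}{\nu\,\Gamma(d/2+1)}\Big)^{2s/d}.$$
*The lower bound also holds for $d=1$.*

*(ii) Let $\mathcal L$ be the $E_8$ lattice if $d=8$ and the Leech lattice if $d=24$, with covolume one. Then for every $\nu>0$,*
$$C_{\rm Q+}=(2\pi)^{-2s}Z_{\mathcal L}.$$

By Stirling's formula, the ratio of the outer terms in (i) tends to $e^\nu$ as $d\to\infty$. Thus both constants are determined up to a factor independent of the dimension. For $d=8$, the theta series of $E_8$ gives $Z_{\mathcal L}=240\cdot2^{-s}\zeta(s)\zeta(s-3)$.

### 4.4 Shallow Networks

Let $x\sim N(0,I_{d+1})$ and $\sigma(z)=\max(z,0)$. For a measure $\gamma$ on $S^d$, consider the risk
$$\mathbb E\Big|\int\sigma(\omega\cdot x)\,d\gamma(\omega)-\sum_{i=1}^nw_i\,\sigma(\omega_i\cdot x)\Big|^2.$$
Let $\mathcal R_n$ be its infimum over $\omega_i\in S^d$ and $w_i\in\mathbb R$. As in Sonoda et al. (2018), the risk is a quadratic form in the coefficient measure, whose kernel is the Gram kernel of the hidden units. This makes training an instance of (Q).

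Let $\mu=f\,dx+\mu_{\rm sing}$ be the image of $\gamma$ on the projective space $S^d/\{\pm1\}$.

**Corollary 4.7.** *With $\nu=3/2$ and $p=2d/(2d+3)$,*
$$\lim_{n\to\infty} n^{1+3/d}\,\mathcal R_n=2^d\pi^{(d-3)/2}\,\Gamma\big(\tfrac{d+3}2\big)\,C_{\rm Q}\Big(\int|f|^p\Big)^{2/p}.$$
*If $\int|f|^p>0$, then for any $n$-unit networks with risk $(1+o(1))\mathcal R_n$, the empirical distribution of the axes $\pm\omega_i$ converges to the density proportional to $|f|^p$.*

The optimal units thus follow a power of the coefficient density strictly below one. For comparison, the equidistribution rule for sampled networks (Welper, 2026) corresponds to the first power.

## 5 Conclusion

For Matérn-type kernels in any dimension, we have determined the limiting distribution of optimal nodes and the leading term of the optimal error, in terms of one universal constant for each problem. For nonnegative quadrature we have evaluated the constant in dimensions 8 and 24. We have not evaluated it in dimension two, so the optimality of planar lattice rules conjectured by Stein (1995) remains open, although it now depends only on the uniform target. We also do not know whether $C_{\rm Q}=C_{\rm Q+}$ in general, that is, whether negative weights help to leading order.

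## Appendix A. Localization of Sobolev Norms

Dividing $k$ by $A$ divides every cost by $A$. We therefore assume $A=1$ from here through §B.6.

Let $\|r\|_{H^{-s}}^2=\langle(1-\Delta)^{-s}r,r\rangle$. On $\mathbb R^d$, for $\Lambda\ge1$, put
$$\|r\|_\Lambda^2=(2\pi)^{-d}\int|\widehat r(\xi)|^2(\Lambda^2+|\xi|^2)^{-s}d\xi .$$

We use two standard results.

- The operator $(1-\Delta)^{-s}$ is a classical pseudodifferential operator with principal symbol $|\xi|_M^{-2s}$, where $|\cdot|_M$ is the Riemannian norm. In particular its kernel is smooth off the diagonal (Seeley, 1967).
- Gårding's inequality (Taylor, 1981): let $P$ be a symmetric classical pseudodifferential operator of order $-2s$ on a closed manifold, with principal symbol at most $K|\xi|_M^{-2s}$. For every $\eta>0$ there is $B$ such that
$$\langle Pr,r\rangle\le(K+\eta)\|r\|_{H^{-s}}^2+B\|r\|_{H^{-s-1}}^2 .$$

The assumption on $a$ also gives, for every $\eta>0$ and some $B$,
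$$\big|\|r\|_k^2-\|r\|^2_{H^{-s}}\big|\le\eta\|r\|_{H^{-s}}^2+B\|r\|^2_{H^{-s-1}}.\tag{3}$$

Call a chart *$\varepsilon$-flat* if it preserves volume, and $|\xi|_M^{2s}$ and $|\xi|^{2s}$ agree in it up to a factor $1+\varepsilon/2$. Every point lies in such a chart: take normal coordinates on a small ball and replace the first coordinate by the integral of the volume density along it. Hence, up to a null set, a closed manifold is a finite disjoint union of open sets, each contained in an $\varepsilon$-flat chart. On $\mathbb R^d$ we use the identity chart.

**Proposition A.1.** *Let $\theta_i:M\to[0,1]$ be finitely many smooth functions with disjoint compact supports, each inside an $\varepsilon$-flat chart.*

*(a) If $M$ is closed, there is $\Lambda$ such that $\sum_i\|\theta_ir\|_\Lambda^2\le(1+\varepsilon)\|r\|_k^2$ for all $r$, where $\theta_ir$ is read in its chart. If $M=\mathbb R^d$, there is $\Lambda$ such that $\|r\|_\Lambda^2\le(1+\varepsilon)\|r\|_k^2$ for all $r$.*

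*(b) Suppose that $\theta_i$ is supported in the interior of a cube of side $R_i$ in its chart. Let $\phi_i$ map $[0,1)^d$ onto that cube by scaling and translation. There is an admissible $b$ such that, for all measures $r_i$ on $\mathbb T$,*
$$\Big\|\sum_i\theta_i\,\phi_{i*}r_i\Big\|_k^2\le(1+\varepsilon)\sum_iR_i^{2\nu}\|r_i\|_b^2 .$$

*Proof.* (a) On $\mathbb R^d$, it suffices to note that $(\Lambda^2+t)^{-s}\le(1+\varepsilon)a(t)$ for all $t\ge0$ when $\Lambda$ is large.

Let $M$ be closed. For $\Lambda=1$, the form $\sum_i\|\theta_ir\|_\Lambda^2$ has principal symbol at most $(1+\varepsilon/2)|\xi|_M^{-2s}$. The form decreases with $\Lambda$. By Gårding's inequality and (3),
$$\sum_i\|\theta_ir\|_\Lambda^2\le(1+\tfrac34\varepsilon)\|r\|_k^2+B\|r\|_{H^{-s-1}}^2\qquad(r\in H^{-s},\ \Lambda\ge1).\tag{4}$$
If (a) fails, there are $\Lambda_l\to\infty$ and $r_l$ with $\|r_l\|_k=1$ and $\sum_i\|\theta_ir_l\|^2_{\Lambda_l}>1+\varepsilon$. Pass to a subsequence with weak limit $r\in H^{-s}$. Then $\limsup\|r_l-r\|_k\le1$, and $r_l\to r$ in $H^{-s-1}$ by compact embedding. Also $\|\theta_ir\|_{\Lambda_l}\to0$ by dominated convergence. Applying (4) to $r_l-r$ gives a contradiction.

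(b) The form $\|\theta_i\phi_{i*}r_i\|^2_{H^{-s}(M)}$ is given by a pseudodifferential operator on $\mathbb T$ with principal symbol at most $(1+\varepsilon/2)R_i^{2s-d}|\xi|^{-2s}$. The cross terms between different $i$ have smooth kernels, because the supports are disjoint. The maps $r_i\mapsto\theta_i\phi_{i*}r_i$ are bounded on every Sobolev space. Gårding's inequality and (3) therefore give the claim with
$$b_j=(1+|2\pi j|^2)^{-s}+B(1+|2\pi j|^2)^{-s-1}$$
for large $B$. ∎

## Appendix B. Proofs

### B.1 Proposition 4.1

Fix an integer $l\ge\nu$, and let $D$ be the dimension of the space of polynomials of degree at most $l$. On a closed manifold we work in a fixed finite cover by compact coordinate cubes.

Suppose that $r$ is carried by a coordinate cube of side $h\le1$ and annihilates these polynomials. Taylor's formula gives $|\widehat r(\xi)|\le B\|r\|_{\rm TV}\min(1,h|\xi|)^{l+1}$. Integrating the square against $|\xi|^{-2s}$ yields
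$$\|r\|_k\le B\|r\|_{\rm TV}\,h^\nu.\tag{5}$$
With $h=1$, inequality (5) holds for every measure, since $k$ is bounded.

**Partition.** We partition $M$ into at most $Bn$ cells $S$ with sizes $h_S\le1$ satisfying
$$h_S^{q\nu}\le Bn^{-q\nu/d}\langle x\rangle^\tau\qquad(x\in S).\tag{6}$$
On a closed manifold, use coordinate cubes of side of order $n^{-1/d}$, made disjoint.

On $\mathbb R^d$, write $\tau=(1+\eta)q\nu$. Cut the shell $\{2^j\le\langle x\rangle<2^{j+1}\}$ by a grid of side $n^{-1/d}2^{j(1+\eta)}$, as long as this side is at most one. That shell contributes at most $Bn2^{-jd\eta}$ cells. The remaining shells form one exterior cell, with $h_S=1$.

**Problem (V).** In each cube, place a scaled copy of a fixed set of $D$ points that is unisolvent for the polynomials. For $z$ in the cube, apply (5) to $\delta_z$ minus its Lagrange interpolation functional. This bounds the integrand of (V) by $Bh_S^{2\nu}$. On the exterior cell use $w=0$. By (6), the cost is at most $B[\mu]n^{-2\nu/d}$.

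**Problems (Q) and (Q+).** By (1), the Jordan decomposition and homogeneity, we may assume $\mu\ge0$ and $[\mu]=1$. Divide each restriction $\mu|_S$ into $\lceil n[\mu|_S]\rceil$ equal fractions. This gives at most $Bn$ pieces $\mu_i$, and by (6) each satisfies
$$\|\mu_i\|_{\rm TV}\,h_S^\nu\le Bn^{-1-\nu/d}.$$
Up to an arbitrarily small error in $\|\cdot\|_k$, we may replace each $\mu_i$ by an empirical measure of the same mass on the same cell.

The nonnegative measures on the finite support of $\mu_i$ that share its moments of degree at most $l$ form a polytope. Its vertices have at most $D$ atoms. Hence there is a random vertex $w_i$ with mean $\mu_i$. Choose these independently. By (5),
$$\mathbb E\Big\|\sum_i(\mu_i-w_i)\Big\|_k^2=\sum_i\mathbb E\|\mu_i-w_i\|_k^2\le Bn^{-1-2\nu/d}.$$

Both constructions use at most $Bn$ nodes. Rescaling $n$ proves the first assertion, with the empty design covering bounded $n$.

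**Singular Targets.** A compact null set can be covered by $n$ coordinate cubes of side $o(n^{-1/d})$. For a measure carried by such a set, the same constructions give $o(n^{-\alpha})$. Every singular measure is the sum of its restriction to such a set and a remainder with arbitrarily small $[\,\cdot\,]$. Now use (1) and the first assertion. ∎

### B.2 Proposition 4.2

All admissible norms are equivalent to that of $H^{-s}(\mathbb T)$, so Proposition 4.1 applies to them. Taking $\lceil t\rceil$ nodes shows that $G_b$ is bounded on $[1,\infty)$.

Fix $\varepsilon>0$, and choose $J$ with $b'_j\le(1+\varepsilon)b_j$ for $|j|>J$. Let $P$ be the projection onto the frequencies $|j|\le J$. We identify a function with the measure that has it as density. Then
$$\|Pr\|_\infty\le B\|r\|_b,\qquad\|r-Pr\|_{b'}^2\le(1+\varepsilon)\|r\|_b^2 .$$
Let $X$ attain $G_b(t)$ up to $1/t$. Its cost is $O(t^{-\alpha})$.

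**Problems (Q) and (Q+).** Let $r=1-w$ be the optimal residual on $X$, and put $\eta=\|Pr\|_\infty=o(1)$. The density $\eta+Pr$ is nonnegative and has mass at most $2\eta$. By Proposition 4.1, there is $w'\ge0$ with at most $\lceil\varepsilon t\rceil$ nodes such that $\|\eta+Pr-w'\|_{b'}=o(t^{-\alpha/2})$. We have
$$(1+\eta)-w-w'=(r-Pr)+(\eta+Pr-w').$$
The rule $(w+w')/(1+\eta)$ therefore gives
$$G_{b'}(t)\le(1+\varepsilon)G_b(t)+\varepsilon+o(1).$$

**Problem (V).** The range of $P$ is finite-dimensional. So there is a finite grid $Y$ on which the Riemann sum $w_g$ of every $g$ in this range satisfies $\|g-w_g\|_{b'}\le\varepsilon\|g\|_b$. Hence
$$\|r-w_{Pr}\|_{b'}\le(1+2\varepsilon)\|r\|_b$$
for all $r$. Applying this to $r=\delta_z-w$ gives $G_{b'}(t)\le(1+2\varepsilon)^2G_b(t)+o(1)$, since $\#Y/t\to0$.

Let $\varepsilon\to0$, and exchange $b$ and $b'$. ∎

### B.3 Proposition 4.3

**Step 1: Cutting a rule.** Let $\theta\ge0$ be a cutoff and $\pi$ a map. The operation $r\mapsto\pi_*(\theta r)$ takes $\mu-w$ to $\pi_*(\theta\mu)-\pi_*(\theta w)$, and it preserves nonnegativity of the weights. It takes $\delta_z-w$ to $\theta(z)\delta_{\pi(z)}-\pi_*(\theta w)$.

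Consequently, the squared norm of the transformed residual, integrated against $d\mu(z)$ in (V), is at least
$$E\big(\pi_*(\theta^q\mu),\ \pi(X\cap\{\theta>0\})\big),\tag{7}$$
where the cost is computed in the same norm.

**Step 2: A window inequality.** Fix $\varepsilon>0$. For a small $\eta>0$, choose a smooth $\chi\ge0$ supported in $[-\eta,1+\eta]^d$ with $\sum_{j\in\mathbb Z^d}\chi(\cdot+j)^q=1$. By Parseval's identity, for every $\zeta\in\mathbb R^d$,
$$\sum_j|\widehat\chi(2\pi j-\zeta)|^2\le\int_{\mathbb T}\Big(\sum_j\chi(x+j)\Big)^2dx\le1+O(\eta).$$
Fix $\eta$ so that both this bound and $(1+2\eta)^d$ are at most $1+\varepsilon/2$.

Let $b_j=(m^2+|2\pi j|^2)^{-s}$. The triangle inequality gives
$$b_j\le(m^2+|\zeta|^2)^{-s}\big(1+|2\pi j-\zeta|/m\big)^{2s}.$$
Since $\widehat\chi$ decays rapidly, we can fix $m$ so large that
$$\sum_jb_j|\widehat\chi(2\pi j-\zeta)|^2\le(1+\varepsilon)(m^2+|\zeta|^2)^{-s}\qquad\text{for all }\zeta.\tag{8}$$

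For $y\in\mathbb R^d$ and $R>0$, let $\chi_y(x)=\chi((x-y)/R)$ and $\pi_y(x)=(x-y)/R\bmod\mathbb Z^d$. For a measure $r$ on $\mathbb R^d$, put $r_y=\pi_{y*}(\chi_yr)$.

As a function of $y$, the coefficient $\widehat{r_y}(j)$ is a convolution, with Fourier transform $R^d\,\widehat\chi(2\pi j-R\xi)\,\widehat r(\xi)$. Plancherel's theorem and (8) give
$$\int\|r_y\|_b^2\,dy\le(1+\varepsilon)R^{d-2\nu}\|r\|_\Lambda^2\qquad\text{whenever }R\le m/\Lambda.\tag{9}$$

**Step 3: Euclidean lower bound.** Let $E_\Lambda$ and $F_\Lambda$ be the costs for the norm $\|\cdot\|_\Lambda$. Fix $N>0$, and put $R^d=N/t$ with $t$ large. Given $X$, define
$$\mu_y=R^{-d}\pi_{y*}(\chi_y^q\mu),\qquad X_y=\pi_y(X\cap\{\chi_y>0\}).$$
Let $\lambda_y$ be the minimum of $\lambda$ on the support of $\chi_y$.

Since $d-2\nu-d\beta=-d\alpha$, (7) and (9) give
$$N^\alpha\int E_b(\mu_y,X_y)\,dy\le(1+\varepsilon)\,t^\alpha E_\Lambda(\mu,X).$$
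Each node lies in the window for a set of $y$ of volume at most $(1+\varepsilon)R^d$. Hence
$$\frac1N\int\lambda_y\,\#X_y\,dy\le\frac{1+\varepsilon}t\sum_{x\in X}\lambda(x).$$
Adding the two inequalities and minimizing over $X$, we obtain
$$(1+\varepsilon)F_\Lambda(t;\mu,\lambda)\ge\int\inf_{Y\subset\mathbb T}\big\{N^\alpha E_b(\mu_y,Y)+\lambda_y\#Y/N\big\}\,dy.\tag{10}$$

Let $t\to\infty$. Then $\lambda_y\to\lambda(y)$. By the choice of $\chi$, the Lebesgue measure satisfies $R^{-d}\pi_{y*}(\chi_y^q\,dx)=dx$. The Lebesgue differentiation theorem thus shows that $\mu_y\to f(y)\,dx$ in total variation for almost every $y$.

For such $y$, we have $E_b(\mu_y,Y)\to|f(y)|^\beta E_b(dx,Y)$ uniformly in $Y$. Indeed, in (Q) and (Q+) the cost is the squared distance to a set containing zero, and in (V) it is the integral of a uniformly bounded function.

Put $v=(|f|^\beta/\lambda)^{1/(1+\alpha)}$. The integrand in (10) converges to $\lambda v\,G_b(Nv)$, read as zero where $v=0$. Since $\lambda v=|f|^p\lambda^\kappa$, Fatou's lemma gives
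$$(1+\varepsilon)\liminf_{t\to\infty}F_\Lambda(t;\mu,\lambda)\ge\int|f|^p\lambda^\kappa\,G_b(Nv)\,dy.\tag{11}$$
Note that $b$ does not depend on $\Lambda,\mu,\lambda$ or $N$.

**Step 4: General kernels.** We claim that
$$(1+\varepsilon)^2\liminf_{t\to\infty}F(t;\mu,\lambda)\ge\int_M|f|^p\lambda^\kappa\,G_b(Nv)\,dx.\tag{12}$$
On $\mathbb R^d$ this follows from (11) and Proposition A.1(a).

On a closed manifold, the same proposition and (7) give
$$(1+\varepsilon)F(t;\mu,\lambda)\ge\sum_iF_\Lambda(t;\theta_i^q\mu,\lambda).$$
Here $\lambda$ is extended from the support of $\theta_i$ to a positive continuous function on $\mathbb R^d$. Apply (11) to each term and keep only the integral over $\{\theta_i=1\}$. The union of these sets can be made to exhaust $M$ up to a null set. This proves (12).

**Step 5: Existence of the limit.** By Proposition 4.2, $c:=\limsup_tG_b(t)$ and $c':=\liminf_tG_b(t)$ are finite and independent of $b$.

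Apply (12) with $M=\mathbb T$, $a(t)=(1+t)^{-s}$, $\mu=dx$ and $\lambda=1$. It gives $(1+\varepsilon)^2c'\ge G_b(N)$ for every $N$. Taking the upper limit in $N$ and letting $\varepsilon\to0$ yields $c'=c$.

Finally, let $N\to\infty$ in (12), using Fatou's lemma, and then let $\varepsilon\to0$. ∎

### B.4 Proposition 4.4

Fix $\varepsilon,\eta>0$. Choose finitely many cubes $S_i$ in $\varepsilon$-flat charts, with disjoint interiors and sides $R_i$. Choose numbers $f_i\ne0$ and smooth cutoffs $0\le\theta_i\le1$ supported in the interiors of the $S_i$. We make these choices so that both
$$g=\sum_if_i\mathbf 1_{S_i}\qquad\text{and}\qquad g_0=\sum_if_i\theta_i^q$$
are within $\eta$ of $f$ in the weighted norm $[\,\cdot\,]$.

In (V) we take $f_i>0$. In (Q+) we take $f_i=\inf_{S_i}f$ on fine dyadic cubes, discarding those where it vanishes. This is possible because $f$ is continuous almost everywhere, and it ensures $0\le g_0\le f$.

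**Main Part.** Given designs $Y_i\subset\mathbb T$, let $X=\bigcup_i\phi_i(Y_i)$ and $v_i=|f_i|^pR_i^d$. In the quadrature problems, apply Proposition A.1(b) to $r_i=f_iR_i^d(dx-w_i)$, where $w_i$ is optimal on $Y_i$. In (V), apply it to one residual $\delta_z-w$ at a time, and integrate against $f_iR_i^d\,dz$.

Since $|f_i|^\beta R_i^{d\beta+2\nu}=v_i^{1+\alpha}$, in both cases
$$E(g_0\,dx,X)\le(1+\varepsilon)\sum_iv_i^{1+\alpha}E_b(dx,Y_i).$$
Minimizing over the $Y_i$ gives
$$F(t;g_0\,dx,1)\le(1+\varepsilon)\sum_iv_i\,G_b(tv_i)\longrightarrow(1+\varepsilon)\,c\int|g|^p.$$
By (2) and $p<1$, we have $\int|g|^p\le\int|f|^p+B\eta^p$.

**Remainder.** Let $\mu_1=\mu-g_0\,dx$, which is nonnegative in (Q+). In (V), where the cost is monotone in the target, replace $\mu_1$ by its positive part. Then $\mu_1$ is the sum of a singular measure and a measure with $[\,\cdot\,]\le\eta$. Proposition 4.1 and (1) give
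$$\limsup_n n^\alpha E_n(\mu_1)\le B\eta^\beta .$$

Spend $\lceil\varepsilon t\rceil$ further nodes on $\mu_1$. By (1) and $(x+y)^2\le(1+\varepsilon)x^2+(1+\varepsilon^{-1})y^2$,
$$\limsup_tF(t;\mu,1)\le(1+\varepsilon)^2c\Big(\int|f|^p+B\eta^p\Big)+B(1+\varepsilon^{-1})\varepsilon^{-\alpha}\eta^\beta+\varepsilon.$$
Here $B$ depends only on $M,k,\tau$. Let $\eta\to0$ and then $\varepsilon\to0$. ∎

### B.5 Theorem 4.5

Put $I=\int|f|^p$ and $C=\kappa^\alpha(1-\kappa)c^{1+\alpha}$. By Propositions 4.3 and 4.4, $F(t;\mu,1)\to cI$.

**Distribution of Near-Minimizers.** Suppose that $t_n\to\infty$ and
$$t_n^\alpha E(\mu,X_n)+\#X_n/t_n\to cI.\tag{13}$$
Let $\varphi$ be bounded and continuous. Apply Proposition 4.3 with $\lambda=1+\eta\varphi$, for small $\eta$ of either sign, and subtract (13). This gives
$$\liminf_n\frac\eta{t_n}\sum_{x\in X_n}\varphi(x)\ge c\int|f|^p\big((1+\eta\varphi)^\kappa-1\big).$$
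Dividing by $\eta$ and letting $\eta\to0$ from each side, we get
$$\frac1{t_n}\sum_{x\in X_n}\varphi(x)\to\kappa c\int|f|^p\varphi .\tag{14}$$
In particular, $\#X_n/t_n\to\kappa cI$ and $t_n^\alpha E(\mu,X_n)\to(1-\kappa)cI$.

**Part (i).** If $cI=0$, take $t_n=n$ and designs satisfying (13). They have $o(n)$ nodes and cost $o(n^{-\alpha})$, as required.

Let $cI>0$. For $t_n=(1-\varepsilon)n/(\kappa cI)$, designs satisfying (13) eventually have at most $n$ nodes. Hence
$$\limsup_n n^\alpha E_n(\mu)\le(1-\varepsilon)^{-\alpha}CI^{1+\alpha}.$$
For $t_n=n/(\kappa cI)$, we have $t_n^\alpha E_n(\mu)+\kappa cI\ge F(t_n;\mu,1)\to cI$. This is the matching lower bound.

**Positivity of $C$.** For quadrature, this follows from the lower bound in §B.6, which uses only the limit formula just proved.

For (V), take the uniform measure on $\mathbb T$. The cost is the trace of $a(-\Delta)-K_X$, where the Nyström operator $K_X$ has rank at most $n$ and satisfies $0\le K_X\le a(-\Delta)$. The cost is therefore at least the sum of all but the $n$ largest eigenvalues of $a(-\Delta)$. That sum has order $n^{-2\nu/d}$, so $C>0$.

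**Part (ii).** By (i), the given designs satisfy (13) with $t_n=n/(\kappa cI)$. Then (14) is the claim.

**Part (iii).** Let $\lambda$ be continuous with values in $[1/K,K]$. Proposition 4.3 with $t=n$ gives
$$\liminf_n n^\alpha E(\mu,X_n)\ge\int\big(c|f|^p\lambda^\kappa-\lambda\rho\big)\,dx.$$
By almost everywhere approximation and dominated convergence, this extends to measurable $\lambda$ with the same range. Choose $\lambda$ to maximize the integrand pointwise.

As $K\to\infty$, the maximum increases to $C|f|^\beta\rho^{-\alpha}$ where $f\ne0$, and to zero elsewhere. It is bounded below by the integrable function $c|f|^p-\rho$. Monotone convergence completes the proof. ∎

### B.6 Theorem 4.6

The inequality $C_{\rm Q}\le C_{\rm Q+}$ is immediate.

**Upper Bounds.** Let $\mathcal L$ be a lattice of covolume one, with dual $\mathcal L^*$. On $M=\mathbb R^d/\mathcal L^*$, take $a(t)=(1+t)^{-s}$ and $\mu=dx$. Put equal weights on the $n=l^d$ points of $l^{-1}\mathcal L^*/\mathcal L^*$.

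The Fourier coefficients of the residual have modulus one on $l\mathcal L\setminus\{0\}$ and vanish elsewhere. The cost is thus at most $(2\pi l)^{-2s}Z_{\mathcal L}$. By Theorem 4.5(i),
$$C_{\rm Q+}\le(2\pi)^{-2s}Z_{\mathcal L}.\tag{15}$$

Let $V(x)=\pi^{d/2}|x|^d/\Gamma(d/2+1)$. The function $\varphi=\min\{1,(sV/\nu)^{-2s/d}\}$ has integral one. For $d\ge2$, Siegel (1945) shows that the mean of $\sum_{x\in\mathcal L\setminus\{0\}}\varphi(x)$ over lattices of covolume one equals $\int\varphi$. So some lattice has sum at most one.

This lattice has no nonzero point with $\varphi(x)=1$, since $\pm x$ would contribute two. Therefore
$$Z_{\mathcal L}\le\pi^s\Big(\frac{s}{\nu\,\Gamma(d/2+1)}\Big)^{2s/d},$$
and (15) gives the upper bound in (i).

**Reduction of the Lower Bounds to Gaussians.** Take $\mu=dx$ on $\mathbb T$, and choose $a$ with $a(t)=t^{-s}$ for $t\ge1$. Put $h=n^{-1/d}$. Asymptotically optimal rules have total mass $1+o(1)$. So it suffices to bound from below
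$$(2\pi)^{-2s}\sum_{j\ne0}|hj|^{-2s}|\widehat w(j)|^2\tag{16}$$
for rules $w=\sum_xw_x\delta_x$ with at most $n$ nodes and total mass one.

For an even real Schwartz function $\psi$, write $\widetilde\psi(\xi)=\widehat\psi(2\pi\xi)$. Poisson summation gives
$$W(\psi):=\sum_j\widetilde\psi(hj)|\widehat w(j)|^2=n\sum_{x,x'}w_xw_{x'}\sum_j\psi\Big(\frac{x-x'+j}h\Big).\tag{17}$$
Let $g_u(x)=u^{-d/2}e^{-\pi|x|^2/u}$, so that $\widetilde{g_u}(\xi)=e^{-\pi u|\xi|^2}$. By the Gamma integral, (16) equals
$$\frac{(4\pi)^{-s}}{\Gamma(s)}\int_0^\infty u^{s-1}\big(W(g_u)-1\big)\,du,\tag{18}$$
and the integrand is nonnegative.

**Signed Weights.** Let $e=\widetilde{\sqrt{g_u}}$, a positive Gaussian with $e*e=\widetilde{g_u}$. For $z\in[0,1)^d$, define a matrix indexed by $\mathbb Z^d$:
$$T_z(j,j')=\sqrt{e(h(z+j))}\ \widehat w(j-j')\ \sqrt{e(h(z+j'))}.$$
It is Hermitian, and each node contributes a term of rank one. Hence $(\operatorname{tr}T_z)^2\le n\|T_z\|_{\rm HS}^2$. Direct integration gives
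$$\int\operatorname{tr}T_z\,dz=n\sqrt{g_u(0)},\qquad\int\|T_z\|_{\rm HS}^2\,dz=nW(g_u).$$
By Jensen's inequality, $W(g_u)\ge g_u(0)=u^{-d/2}$. Keeping only $u<1$ in (18), we obtain
$$C_{\rm Q}\ge\frac{(4\pi)^{-s}}{\Gamma(s)}\Big(\frac1\nu-\frac1s\Big).$$
This is the lower bound in (i).

**Nonnegative Weights.** Let $\mathcal L$ be the $E_8$ or Leech lattice, each of which is self-dual. In their proof of universal optimality, Cohn et al. (2022) construct, for every centered isotropic Gaussian $g$, a radial Schwartz function $\psi$ such that

- $\psi\le g$ and $\widetilde\psi\ge0$ everywhere;
- $\psi=g$ and $\widetilde\psi=0$ on $\mathcal L\setminus\{0\}$.

Take $g=g_u$ and $w\ge0$. The first expression in (17) gives $W(\psi)\ge\widetilde\psi(0)$. The second, together with $n\sum_xw_x^2\ge1$, gives $W(g_u-\psi)\ge g_u(0)-\psi(0)$. Applying Poisson summation on $\mathcal L$ to $\psi$ and then to $g_u$, we get
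$$W(g_u)\ge\widetilde\psi(0)+g_u(0)-\psi(0)=\sum_{x\in\mathcal L}g_u(x)=\sum_{x\in\mathcal L}e^{-\pi u|x|^2}.$$
Substitution in (18) gives $C_{\rm Q+}\ge(2\pi)^{-2s}Z_{\mathcal L}$, which matches (15). ∎

### B.7 Corollary 4.7

Let $r=\gamma-\sum_iw_i\delta_{\omega_i}$. We have $\sigma(z)=(|z|+z)/2$, and even and odd functions of $x$ are orthogonal. The risk therefore equals
$$\iint k\,dr\,dr+\frac14\Big|\int\omega\,dr\Big|^2,\qquad k(\omega,\omega')=\frac14\,\mathbb E\,|\omega\cdot x|\,|\omega'\cdot x| .$$
The first term depends only on the image of $r$ on $M=S^d/\{\pm1\}$. Since $\sigma(z)-\sigma(-z)=z$, two further units cancel the second term without changing the first. Hence, for problem (Q) on $M$,
$$E_n(\mu)\le\mathcal R_n\le E_{n-2}(\mu).$$

By the Funk–Hecke formula (Groemer, 1996), the operator on $L^2(S^d)$ with kernel $|\omega\cdot x|$ acts on the spherical harmonics of even degree $l$ by the nonzero factor
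$$\ell_l=(-1)^{l/2-1}\pi^{(d-1)/2}\,\frac{\Gamma((l-1)/2)}{\Gamma((l+d+2)/2)}.$$
These harmonics form the eigenspaces of $-\Delta$ on $M$, with eigenvalues $l(l+d-1)$. Since $\mathbb E|x|^2=d+1$ and $M$ has half the volume of $S^d$, the corresponding eigenvalues of $k$ on $M$ are
$$\frac{d+1}{8\,|S^d|}\,\ell_l^2\sim2^d\pi^{(d-3)/2}\,\Gamma\big(\tfrac{d+3}2\big)\,l^{-(d+3)}.$$
Thus $k$ satisfies §2.2 with $\nu=3/2$ and $A=2^d\pi^{(d-3)/2}\Gamma(\frac{d+3}2)$. Theorem 4.5(i) gives the limit.

The distinct axes of a network with risk $(1+o(1))\mathcal R_n$ form an asymptotically optimal design, so Theorem 4.5(ii) applies to them. In particular there are $n-o(n)$ of them, and repeated axes do not affect the limiting distribution. ∎

## References

- Bandoni, E., Robert, C., Stoehr, J. (2026). Rate-optimal randomised kernel quadrature. arXiv:2605.18134.
- Bourgain, J., Lindenstrauss, J. (1988). Distribution of points on spheres and approximation by zonotopes. *Israel J. Math.* 64.
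- Briol, F.-X., Oates, C., Cockayne, J., Chen, W., Girolami, M. (2017). On the sampling problem for kernel quadrature. *ICML*.
- Buttazzo, G., Santambrogio, F., Varchon, N. (2006). Asymptotics of an optimal compliance-location problem. *ESAIM: COCV* 12.
- Cohn, H., Kumar, A., Miller, S., Radchenko, D., Viazovska, M. (2022). Universal optimality of the $E_8$ and Leech lattices and interpolation formulas. *Ann. Math.* 196.
- Conlon, J., Lieb, E., Yau, H.-T. (1988). The $N^{7/5}$ law for charged bosons. *Comm. Math. Phys.* 116.
- Graf, S., Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions.* Springer.
- Groemer, H. (1996). *Geometric Applications of Fourier Series and Spherical Harmonics.* Cambridge University Press.
- Mahsereci, M., Karvonen, T. (2026). Bayesian quadrature. arXiv:2602.16218.
- Neumayer, S., Schäfer, M., Ullrich, T. (2026). Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.
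- Petrache, M., Serfaty, S. (2020). Crystallization for Coulomb and Riesz interactions as a consequence of the Cohn–Kumar conjecture. *Proc. AMS* 148.
- Ritter, K. (2000). *Average-Case Analysis of Numerical Problems.* Springer.
- Sacks, J., Ylvisaker, D. (1966). Designs for regression problems with correlated errors. *Ann. Math. Statist.* 37.
- Seeley, R. (1967). Complex powers of an elliptic operator. *Proc. Sympos. Pure Math.* 10.
- Siegel, C. L. (1945). A mean value theorem in geometry of numbers. *Ann. Math.* 46.
- Siegel, J. W., Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* 24.
- Sonoda, S., Ishikawa, I., Ikeda, M., Hagihara, K., Sawano, Y., Matsubara, T., Murata, N. (2018). The global optimum of shallow neural network is attained by ridgelet transform. arXiv:1805.07517.
- Stein, M. L. (1995). Locally lattice sampling designs for isotropic random fields. *Ann. Statist.* 23.
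- Su, Y., Cambanis, S. (1993). Sampling designs for estimation of a random process. *Stochastic Process. Appl.* 46.
- Taylor, M. (1981). *Pseudodifferential Operators.* Princeton University Press.
- Titsias, M. (2009). Variational learning of inducing variables in sparse Gaussian processes. *AISTATS*.
- Vybíral, J. (2020). A variant of Schur's product theorem and its applications. *Adv. Math.* 368.
- Welper, G. (2026). Barron approximation and locally optimal weight densities for shallow neural networks. arXiv:2611.19798.
- Williams, C., Seeger, M. (2001). Using the Nyström method to speed up kernel machines. *NIPS 13*.
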